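# SHARP DIMENSION-FREE LIPSCHITZ SELECTIONS OF THE BENSON PROPER PERTURBATION MAP FOR CONVEX PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study parametric vector optimization with Hilbert parameter and objective spaces, a feasible set map with closed convex epigraph, and an ordering cone with a bounded base. We prove that, at an interior parameter, every Benson proper minimal point lies on a local Lipschitz selection of the proper perturbation map. Any Lipschitz constant greater than $\ell/\sin(\alpha/2)$ can be achieved, where $\ell$ is a local Lipschitz constant of the profile map and $\alpha$ is the angle between a supporting weight and the boundary of the dual cone. This threshold involves neither dimension. With at least two objectives it is optimal for every such cone and every weight. The composed contingent derivatives of every order have selections with the same bound through the proper minimal points of the differentiated problem. The proof rests on an approximate implicit function theorem for maximal monotone operators.

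**Key words:** *sensitivity analysis, proper perturbation map, Benson proper efficiency, Lipschitz selection, composed contingent derivative, maximal monotone operator*

**Mathematics Subject Classification:** *49J53, 47H05, 54C65, 90C29, 90C31*

## 1 Introduction

Sensitivity analysis measures how fast the optimal value of a problem moves when the data change. For a scalar convex program the value function is convex, and therefore locally Lipschitz wherever it is finite and continuous. In vector optimization the value becomes the set $G(x)$ of minimal, or properly minimal, points of a feasible set $F(x)$. Since the work of Tanino [22, 23], this perturbation map has been studied mainly by comparing its derivative with the minimal points of the derivative of $F$. The convex case was developed in [16, 21]. Luc, Soleimani-damaneh and Zamani [18] obtained semi-differentiability at uniformly efficient values.

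Liang, Wan and He [17] made this comparison for the second-order composed contingent derivative of [15], under the proper efficiency of Benson [6]. They assume a compact base for the ordering cone. One of their inclusions needs minicompleteness and a domination property, and the other needs convexity and a normality condition. They end by asking for weaker conditions and for stability results. Further second-order results appear in [1, 4].

Such results describe tangents to the graph of $G$. Behind them lies a more basic question. Can one start from a chosen point of the frontier and stay on the frontier by adjustments proportional to the changes of the parameter? In other words, does a Lipschitz selection of $G$ pass through that point, and with what constant?

The usual tools do not answer this. The values of $G$ are not convex, and $G$ may fail to be closed or to have the Aubin property near a Benson proper point (Example 3.13). Even for convex values, the standard Lipschitz selection theorems have constants that grow with the dimension [12, 20]. The stability results of Attouch and Riahi [2] and Bednarczuk [5] concern continuity properties of the sets of minimal points. The parametric variational principles of Georgiev [13] and of Deville and Procházka [9] are the closest results known to us, and they produce continuous selections.

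We answer the question for Hilbert spaces of arbitrary dimension, when $F$ has a closed convex epigraph, the cone has a bounded base, and the parameter is interior to the domain. Theorem 3.6 gives a local selection through every Benson proper point, with any Lipschitz constant
$$M>\frac{\ell}{\sin(\alpha/2)} .$$
Here $\ell$ is a local Lipschitz constant of $F+C$, and $\alpha$ is the angular margin of a supporting weight. No normality, minicompleteness, domination or compactness is assumed. With at least two objectives, the threshold cannot be lowered even if one only asks for a single nearby point of $G(x)$. For jointly convex functions that are Lipschitz in the parameter, we also obtain a Lipschitz form of Ekeland's principle [11] with the optimal threshold.

The selection is an invariant graph of a flow that descends in the parameter and ascends in the objective variable. Monotonicity makes the graph Lipschitz, and invariance then bounds the trade-offs along it. The use of an indefinite quadratic form to find invariant graphs is familiar from the Pontryagin–Krein theory of invariant subspaces [3] and from the cone condition for inertial manifolds [19]. Solving forward–backward systems by monotonicity is also an established idea [14]. Our contribution is to obtain nearly stationary selections from such graphs, without smoothness, compactness or a spectral gap.

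Section 2 collects definitions and standard facts. Section 3 proves the selection theorem, examines its hypotheses, and applies it to retractions and to composed contingent derivatives. Section 4 lists some remaining questions.

## 2 Preliminaries

Unless stated otherwise, $X$ and $Y$ are real Hilbert spaces, identified with their duals. We write $\mathbb B$ for a closed unit ball and $N_S(p)$ for the normal cone of a closed convex set $S$, with $N_S(p)=\emptyset$ for $p\notin S$. For a cone $C\subset Y$ and a map $F:X\to2^Y$, put
$$C^+=\{\lambda:\langle\lambda,c\rangle\ge0\ \ \forall c\in C\},\qquad F_+(x)=F(x)+C,\qquad K=\operatorname{gph}F_+ .$$
We call $F_+$ the profile map and $K$ the epigraph of $F$. Our standing hypothesis is the following.

**(H)** $C=\operatorname{cone}\Theta$ for a nonempty closed bounded convex set $\Theta$ with $0\notin\Theta$, and $K$ is closed and convex.

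In finite dimensions, every closed convex pointed cone $C\neq\{0\}$ has such a base $\Theta$.

**Definition 2.1** ([6]). A point $y\in S\subset Y$ is a Benson proper minimal point of $S$, written $y\in\operatorname{PrMin}(S,C)$, if $\operatorname{clcone}(S+C-y)\cap(-C)=\{0\}$. The proper perturbation map is $G(x)=\operatorname{PrMin}(F(x),C)$.

In any normed space, a minimizer over $S$ of a continuous linear functional that is positive on $C\setminus\{0\}$ is Benson proper. Indeed, the functional is nonnegative on $\operatorname{clcone}(S+C-y)$.

**Definition 2.2.** A *weight* of $y\in F_+(x)$ is a vector $\lambda\in\operatorname{int}C^+$ such that $y$ minimizes $\langle\lambda,\cdot\rangle$ on $F_+(x)$. The *margin* $\alpha(\lambda)\in(0,\pi/2]$ of $\lambda\in\operatorname{int}C^+$ is defined by
$$\sin\alpha(\lambda)=\inf_{c\in C\setminus\{0\}}\frac{\langle\lambda,c\rangle}{\|\lambda\|\,\|c\|}.$$

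A nonzero vector belongs to $\operatorname{int}C^+$ exactly when this infimum is positive. By the triangle inequality for angles, every nonzero vector at an angle less than $\alpha(\lambda)$ from $\lambda$ belongs to $\operatorname{int}C^+$.

**Definition 2.3.** A number $\ell>0$ is an *Aubin constant* of $F_+$ at $(\hat x,\hat y)\in K$ if there are open neighborhoods $U$ of $\hat x$ and $V$ of $\hat y$ such that
$$d(y,F_+(x'))\le\ell\|x-x'\|\qquad(x,x'\in U,\ y\in F_+(x)\cap V).\tag{2.1}$$

**Lemma 2.4.** *Assume (H), and let $(\hat x,\hat y)\in K$ with $\hat x\in\operatorname{int}\operatorname{dom}F$. Then an Aubin constant exists. Whenever (2.1) holds, every normal $(\xi,-\lambda)$ to $K$ at a point of $U\times V$ satisfies*
$$\|\xi\|\le\ell\|\lambda\|.\tag{2.2}$$

*Proof.* The first assertion is the Robinson–Ursescu theorem [10, Section 5B]. For the second, let $(\xi,-\lambda)\in N_K(x,y)$ and $x'\in U$. If $y'$ is the point of $F_+(x')$ nearest to $y$, then $\langle\xi,x'-x\rangle\le\langle\lambda,y'-y\rangle\le\ell\|\lambda\|\|x'-x\|$. Since $U$ is open, (2.2) follows. □

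**Lemma 2.5.** *Assume (H), and let $(x,y)\in K$.*

(a) *$y\in G(x)$ if and only if $y$ has a weight.*

(b) *If $(\xi,-\lambda)\in N_K(x,y)$ and $\lambda\in\operatorname{int}C^+$, then $\lambda$ is a weight of $y$. If $x\in\operatorname{int}\operatorname{dom}F$, every weight arises in this way.*

*Proof.* (a) Suppose that $y$ has a weight, and write $y=y'+c$ with $y'\in F(x)$ and $c\in C$. Minimality forces $c=0$, so $y\in G(x)$ by the observation after Definition 2.1.

Conversely, let $y\in G(x)$. Separate the closed convex cone $\operatorname{clcone}(F_+(x)-y)$ strictly from the weakly compact convex set $-\Theta$. This gives $\lambda$ that is nonnegative on the cone and has positive infimum on $\Theta$. Since $\Theta$ is bounded, $\lambda\in\operatorname{int}C^+$.

(b) The first assertion is immediate. For the second, consider the convex function $x'\mapsto\inf\{\langle\lambda,y'\rangle:y'\in F_+(x')\}$. It is finite at $x$, and it is bounded above near $x$ by Lemma 2.4. Hence it has a subgradient $\xi$ at $x$, and $(\xi,-\lambda)\in N_K(x,y)$. □

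**Definition 2.6.** The contingent cone $T(S,p)$ consists of all $q$ for which there are $t_n\downarrow0$ and $q_n\to q$ with $p+t_nq_n\in S$. Given $\Phi:X\to2^Y$ and $p_0,\dots,p_{k-1}\in X\times Y$, the *composed contingent derivative* $D^{(k)}\Phi$ is defined by
$$D^{(0)}\Phi=\Phi,\qquad \operatorname{gph}D^{(j+1)}\Phi=T(\operatorname{gph}D^{(j)}\Phi,p_j).$$

For $k=1$ this is the contingent derivative $D\Phi(p_0)$. For $k=2$ it is the derivative $D''\Phi$ of [15, 17].

**Proposition 2.7** ([8, Chapter II]). *Let $A$ and $A'$ be monotone operators on a Hilbert space $H$.*

(a) *For each $\nu>0$, the operator $A$ is maximal if and only if $A+\nu I$ is onto.*

(b) *If $A,A'$ are maximal and $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}A'\neq\emptyset$, then $A+A'$ is maximal.*

(c) *A maximal monotone graph is sequentially closed when one variable converges strongly and the other weakly.*

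(d) *A maximal monotone operator with bounded range is defined everywhere.*

(e) *If $A$ is maximal, so is its pointwise extension to $L^2(0,b;H)$, for $0<b<\infty$.*

(f) *The subdifferential of a proper lower semicontinuous convex function is maximal monotone.*

## 3 Lipschitz Selections of the Perturbation Map

Let $H=X\times Y$. For $p=(x,y)\in H$, put
$$Jp=(x,-y),\qquad Q(p)=\langle Jp,p\rangle=\|x\|^2-\|y\|^2 .$$

**Definition 3.1.** A *trajectory* of a monotone operator $A$ on $H$ is a Lipschitz curve $p(t)=(x(t),y(t))$ such that
$$-J\dot p(t)=(-\dot x(t),\dot y(t))\in A(p(t))\quad\text{for almost every }t.$$
It is *vanishing* if it is defined on $[0,\infty)$ and equals $0$ for all large $t$.

By monotonicity, any two trajectories $p,q$ of $A$ satisfy
$$\frac{d}{dt}Q(p-q)=2\langle J\dot p-J\dot q,\,p-q\rangle\le0\quad\text{a.e.}\tag{3.1}$$
The initial value problem for trajectories need not be well posed, so we prescribe $x$ at the start and $y$ at the end.

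**Lemma 3.2.** *Let $A$ be maximal monotone on $H$ with bounded range. For every $a\in X$ and $b>0$, there is a trajectory on $[0,b]$ with $x(0)=a$ and $y(b)=0$.*

*Proof.* On $L^2(0,b;H)$ define $\mathcal Dp=J\dot p$, with domain
$$\{p\in W^{1,2}(0,b;H):x(0)=a,\ y(b)=0\}.$$
For $p=(x,y)$ and $p'=(x',y')$ in this domain,
$$\langle\mathcal Dp-\mathcal Dp',p-p'\rangle_{L^2}=\tfrac12\|x(b)-x'(b)\|^2+\tfrac12\|y(0)-y'(0)\|^2\ge0 .$$
For $\nu>0$, the equation $\mathcal Dp+\nu p=(g_1,g_2)$ has the unique solution
$$x(t)=e^{-\nu t}a+\int_0^te^{-\nu(t-r)}g_1(r)\,dr,\qquad y(t)=\int_t^be^{-\nu(r-t)}g_2(r)\,dr.\tag{3.2}$$
Thus $\mathcal D$ is maximal monotone.

The pointwise extension $\mathcal A$ of $A$ is maximal monotone with bounded range, so it is defined everywhere. Therefore $\mathcal D+\mathcal A$ is maximal monotone. For each $\nu>0$ there is $p_\nu$ with
$$-\nu p_\nu\in(\mathcal D+\mathcal A)p_\nu .$$
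By (3.2) and the boundedness of the range of $A$, the curves $p_\nu$ are bounded uniformly in $\nu$. Along a sequence $\nu\downarrow0$ they converge weakly to some $p$, while $\nu p_\nu\to0$ strongly. Proposition 2.7(c) gives $0\in(\mathcal D+\mathcal A)p$. In particular $\dot p$ is essentially bounded, and $p$ is the required trajectory. □

**Lemma 3.3.** *Let $A$ be maximal monotone on $H$ with bounded range. Suppose that, for some $\eta>0$,*
$$\langle w,p\rangle\ge\eta\|p\|\quad\text{whenever }w\in A(p).\tag{3.3}$$
*Let $\Gamma$ be the set of initial points of vanishing trajectories of $A$.*

(a) *$\Gamma$ is the graph of a $1$-Lipschitz map $\phi:X\to Y$ with $\phi(0)=0$.*

(b) *For each $p\in\Gamma$ there are $p_n\to p$ and $(\xi_n,\mu_n)\in A(p_n)$ with $\|\mu_n\|\le\|\xi_n\|$.*

(c) *If $A=\partial f$ for a Lipschitz convex function $f$, then $\lim_{h\downarrow0}\phi(ha)/h$ exists in norm for every $a\in X$.*

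*Proof.* (a) By (3.3) and maximality, $0\in A(0)$. Hence $0\in\Gamma$. If $p,q$ are vanishing trajectories, (3.1) gives $Q(p(0)-q(0))\ge0$. Thus $\Gamma$ is the graph of a $1$-Lipschitz map on a subset of $X$.

To see that this subset is $X$, fix $a\in X$ and $b>\|a\|/\eta$. Take $p$ from Lemma 3.2 and put $g(t)=Q(p(t))$. By (3.3),
$$\dot g\le-2\eta\|p\|\quad\text{a.e.}\tag{3.4}$$
So $g$ is nonincreasing. Since $g(b)=\|x(b)\|^2$, it is nonnegative, and also $g(0)\le\|a\|^2$. As $\|p\|\ge\sqrt g$, the function $\sqrt g$ decreases at rate at least $\eta$ while it is positive. Therefore $g=0$ on $[\|a\|/\eta,b]$, and (3.4) forces $p=0$ there. Extending $p$ by zero gives a vanishing trajectory with $x(0)=a$.

(b) A forward time shift of a vanishing trajectory is again one. Hence every vanishing trajectory stays in $\Gamma$, that is, $y(t)=\phi(x(t))$. It follows that $\|\dot y\|\le\|\dot x\|$ a.e. Choose $t_n\downarrow0$ at which this inequality and the inclusion in Definition 3.1 both hold, and take $p_n=p(t_n)$.

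(c) Normalize $f(0)=0$. Integrating (3.3) along rays gives $f\ge\eta\|\cdot\|$. As $h\downarrow0$, the functions $f_h=f(h\,\cdot)/h$ decrease to a Lipschitz sublinear function $f_0\ge\eta\|\cdot\|$. Thus $\partial f_0$ also satisfies the hypotheses of the lemma. By (a), it has a vanishing trajectory $q$ starting at some point $(a,v)$.

Let $p$ be a vanishing trajectory of $\partial f$ starting at $(ha,\phi(ha))$. Then $p_h(t)=p(ht)/h$ is a vanishing trajectory of $\partial f_h$ starting at $(a,\phi(ha)/h)$. The two subgradient inequalities give
$$\langle -J\dot p_h+J\dot q,\,p_h-q\rangle\ge f_h(p_h)-f_h(q)+f_0(q)-f_0(p_h)\ge-(f_h-f_0)(q).$$
The left side equals $-\frac12\frac d{dt}Q(p_h-q)$. Integrating over $[0,\infty)$, we get
$$\|\phi(ha)/h-v\|^2\le2\int_0^\infty(f_h-f_0)(q(t))\,dt .$$
Since $q$ is bounded with compact support, the right side tends to $0$ by dominated convergence. □

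We can now prove the approximate implicit function theorem.

**Theorem 3.4.** *Let $\Psi$ be maximal monotone on $X\times Y$, let $(\hat\xi,\hat\mu)\in\Psi(\hat x,\hat y)$, and let $M,\varepsilon>0$. Let $W$ be a neighborhood of $(\hat x,\hat y)$. Suppose that a closed bounded convex set $D$ contains every $(\xi,\mu)\in\Psi(W)$ satisfying*
$$M\|\mu-\hat\mu\|\le\|\xi-\hat\xi\|+\varepsilon.\tag{3.5}$$
*Then there is an $M$-Lipschitz map $s:X\to Y$ with $s(\hat x)=\hat y$ such that*
$$\Psi(x,s(x))\cap D\neq\emptyset$$
*for all $x$ near $\hat x$, and for all $x\in X$ if $W=X\times Y$. If $\Psi$ is the subdifferential of a proper lower semicontinuous convex function, then $s$ has one-sided directional derivatives at $\hat x$ in all directions.*

*Proof.* Translating the graph, assume that $(\hat x,\hat y)=(\hat\xi,\hat\mu)=0$. Replace $\Psi$ by
$$(x,y)\mapsto\{(\xi,M\mu):(\xi,\mu)\in\Psi(x,My)\},$$
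and transform $W$ and $D$ accordingly. These operations preserve maximal monotone operators and subdifferentials. They reduce the proof to $M=1$.

Choose $\rho>\sup_{w\in D}\|w\|$ and put
$$\Psi_\rho=(\Psi^{-1}+N_{\rho\mathbb B})^{-1}.$$
By Proposition 2.7(b), this operator is maximal monotone. Its range lies in $\rho\mathbb B$, and $0\in\Psi_\rho(0)$. If $w\in\Psi_\rho(p)$, then
$$p=p'+tw,\qquad w\in\Psi(p'),\qquad t\ge0,\qquad t=0\ \text{ if }\|w\|<\rho.\tag{3.6}$$
Here $\langle w,p'\rangle\ge0$ by monotonicity, so $\|p'\|\le\|p\|$.

The operator $A=\Psi_\rho+\frac\varepsilon2\,\partial\|\cdot\|$ is maximal monotone, has bounded range, and satisfies (3.3) with $\eta=\varepsilon/2$. Let $s$ be the map $\phi$ of Lemma 3.3.

Suppose that $W$ contains the open ball of radius $r\in(0,\infty]$ about $0$, and let $\sqrt2\|x\|<r$. Then $p=(x,s(x))$ satisfies $\|p\|<r$. Subgradients of the norm have norm at most $1$. Hence Lemma 3.3(b) gives $p_n\to p$ and
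$$w_n=(\xi_n,\mu_n)\in\Psi_\rho(p_n),\qquad\|\mu_n\|\le\|\xi_n\|+\varepsilon .$$
For large $n$, (3.6) shows that $w_n\in\Psi(W)$, and so $w_n\in D$. A subsequence converges weakly to some $w\in D$, and $w\in\Psi_\rho(p)$ by Proposition 2.7(c). Since $\|w\|<\rho$, (3.6) gives $w\in\Psi(p)$.

Finally, if $\Psi=\partial g$, then $\Psi_\rho=\partial(g^*+\iota_{\rho\mathbb B})^*$, where $\iota$ denotes the indicator function. So $A$ is the subdifferential of a Lipschitz convex function, and Lemma 3.3(c) applies. □

**Corollary 3.5.** *Let $f:X\times Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with $f(x,y)\le f(x',y)+L\|x-x'\|$ for all $x,x',y$. Suppose that $\hat y$ minimizes $f(\hat x,\cdot)$. For every $\delta>0$ and $M>2L/\delta$ there is an $M$-Lipschitz map $s:X\to Y$ with $s(\hat x)=\hat y$ and*
$$f(x,y)\ge f(x,s(x))-\delta\|y-s(x)\|\qquad(x\in X,\ y\in Y).\tag{3.7}$$

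*Proof.* The function $\inf_yf(\cdot,y)$ is finite, convex and $L$-Lipschitz. If $\hat\xi$ is a subgradient of it at $\hat x$, then $(\hat\xi,0)\in\partial f(\hat x,\hat y)$. Every subgradient $(\xi,\mu)$ of $f$ has $\|\xi\|\le L$. Apply Theorem 3.4 with $\Psi=\partial f$, $W=X\times Y$, $\varepsilon=M\delta-2L$ and $D=L\mathbb B\times\delta\mathbb B$. □

The next theorem is our main result.

**Theorem 3.6.** *Assume (H). Let $\hat x\in\operatorname{int}\operatorname{dom}F$ and $\hat y\in G(\hat x)$. Let $\hat\lambda$ be a weight of $\hat y$, and let $\ell$ be an Aubin constant of $F_+$ at $(\hat x,\hat y)$. Suppose that*
$$0<\beta\le\alpha(\hat\lambda),\qquad M>\frac{\ell}{\sin(\beta/2)}.$$
*Then there are an $M$-Lipschitz map $s:X\to Y$ and an open neighborhood $U_0$ of $\hat x$ with the following properties.*

(i) *$s(\hat x)=\hat y$, and $s(x)\in G(x)$ for all $x\in U_0$.*

(ii) *For $x\in U_0$, the point $s(x)$ has a weight at an angle less than $\beta$ from $\hat\lambda$.*

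(iii) *The directional derivative $s'(\hat x;u)$ exists for every $u\in X$. Whenever $x\in U_0$ and $s'(x;u)$ exists,*
$$s'(x;u)\in\operatorname{PrMin}\big(DF_+(x,s(x))(u),C\big).$$

*If all normals to $K$ satisfy (2.2), one can take $U_0=X$.*

*Proof.* Normalize $\|\hat\lambda\|=1$. By Lemma 2.5(b), there is $\hat\xi$ with $(\hat\xi,-\hat\lambda)\in N_K(\hat x,\hat y)$. Choose $\gamma\in(0,\beta)$ such that $\theta=\sin(\gamma/2)>\ell/M$, and put $\varepsilon=M\theta-\ell$. We apply Theorem 3.4 to $\Psi=N_K$. Take $W=U\times V$ from (2.1), or $W=X\times Y$ if all normals satisfy (2.2).

Suppose that $(\xi,-\lambda)\in N_K(W)$ satisfies (3.5). By (2.2),
$$M\|\lambda-\hat\lambda\|\le\ell(\|\lambda\|+1)+\varepsilon\le M\theta(\|\lambda\|+1).\tag{3.8}$$
Hence $\kappa\le\|\lambda\|\le1/\kappa$, where $\kappa=(1-\theta)/(1+\theta)$. If $\omega$ is the angle between $\lambda$ and $\hat\lambda$, then
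$$\|\lambda-\hat\lambda\|^2=(\|\lambda\|+1)^2\sin^2(\omega/2)+(\|\lambda\|-1)^2\cos^2(\omega/2).$$
Together with (3.8), this gives $\omega\le\gamma$. Thus $\lambda$ belongs to
$$\Lambda=\big\{\lambda:\ \|\lambda\|\le1/\kappa,\ \ \langle\lambda,\hat\lambda\rangle\ge\max\{\kappa,\|\lambda\|\}\cos\gamma\big\}.$$
Since $\cos\gamma>0$, this set is closed, bounded and convex. Its elements are nonzero and make an angle at most $\gamma$ with $\hat\lambda$, so $\Lambda\subset\operatorname{int}C^+$. Theorem 3.4 therefore applies with
$$D=\{(\xi,-\lambda):\|\xi\|\le\ell/\kappa,\ \lambda\in\Lambda\}.$$
With Lemma 2.5, it gives (i), (ii), the existence of $s'(\hat x;u)$, and the last assertion.

It remains to prove the inclusion in (iii). Put $p=(x,s(x))$ and write $(x+tu,s(x+tu))=p+tq_t$. Then $q_t\to q=(u,s'(x;u))\in T(K,p)$ as $t\downarrow0$. For small $t$ choose $w_t\in N_K(p+tq_t)\cap D$, and let $w\in D$ be a weak limit along a sequence $t\downarrow0$. For $p'\in K$, $r>0$ and $tr\le1$, the point $p+tr(p'-p)$ lies in $K$. Hence
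$$\langle w_t,\,r(p'-p)-q_t\rangle\le0 .$$
Passing to the limit shows that $w$ is normal at $q$ to $T(K,p)=\operatorname{clcone}(K-p)$. This closed convex cone is unchanged by adding $\{0\}\times C$. So Lemma 2.5 applies to $DF_+(p)$ and gives the inclusion. □

The following example shows that the constant is optimal for every cone and every weight.

**Example 3.7.** Let $X=\mathbb R$ and $\dim Y\ge2$. Let $C$ be as in (H), and let $\hat\lambda\in\operatorname{int}C^+$ be a unit vector with margin $\alpha$. Take $c\in C$ nearly attaining the infimum in Definition 2.2, and rotate $\hat\lambda$ away from $c$ until it first leaves $\operatorname{int}C^+$. This gives a unit vector $\lambda'\in C^+\setminus\operatorname{int}C^+$ whose angle $\alpha'$ with $\hat\lambda$ is as close to $\alpha$ as we wish. Define
$$F(x)=\{y:\langle\hat\lambda,y\rangle\ge-x,\ \langle\lambda',y\rangle\ge x\}=F(0)+xv,\qquad v=\frac{\lambda'-\hat\lambda}{1-\cos\alpha'} .$$
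Then $F=F_+$, (H) holds, and $0\in G(0)$ has weight $\hat\lambda$.

The vector $v$ is orthogonal to $\hat\lambda+\lambda'$ and has norm $1/\sin(\alpha'/2)$. Hence $|\langle\lambda,v\rangle|\le1$ for every unit vector $\lambda$ in the convex cone generated by $\hat\lambda$ and $\lambda'$. By duality, $d(\pm v,F(0))\le1$. So $\ell=1$ is an Aubin constant.

Since $\lambda'\notin\operatorname{int}C^+$, a point with a weight must satisfy the first constraint with equality. For $x>0$ and $y\in G(x)$ we obtain $\langle\lambda'-\hat\lambda,y\rangle\ge2x$, and therefore
$$\|y\|\ge\frac{x}{\sin(\alpha'/2)} .$$
Letting $\alpha'\to\alpha$ shows that the threshold $\ell/\sin(\alpha/2)$ cannot be lowered.

**Remark 3.8.** For $C=\mathbb R^m_+$ one has $\sin\alpha(\lambda)=\min_i\lambda_i/\|\lambda\|$. The number of objectives affects the bound only through this margin, and Example 3.7 shows that this effect is real. The threshold in Corollary 3.5 is also optimal. For $f(x,y)=\max\{Lx+\delta'y,-Lx\}$ on $\mathbb R^2$, with $\delta'>\delta$ and $(\hat x,\hat y)=(0,0)$, inequality (3.7) forces $s(x)\le-2Lx/\delta'$.

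We next examine the hypotheses of Theorem 3.6.

**Example 3.9.** (a) *Properness cannot be omitted.* Let $C=\mathbb R^2_+$ and
$$F(x)=\{y:y_2\ge x,\ y_2\ge(\min\{y_1,0\})^2\},\qquad x\in\mathbb R .$$
The origin is a minimal point of $F(0)$. For $x>0$, every minimal point of $F(x)$ has $y_1\le-\sqrt x$.

(b) *The bounded base cannot be omitted.* Let $Y=\ell^2$ and $C=\ell^2_+$, and let $\hat\lambda$ be a unit vector with positive coordinates. Put $x_n=2^{-n}$ for $n\ge1$. Since $C^+$ has empty interior, there are $\lambda_n\notin C^+$ with $\|\lambda_n-\hat\lambda\|\le x_n^2/16$. For $|x|\le1/2$ let
$$F(x)=\{y\in2\mathbb B:\ \langle\lambda_n,y\rangle\ge x^2-(x-x_n)^2\ \text{ for all }n\},$$
and let $F(x)=\emptyset$ otherwise. The graph is convex and weakly compact, so $K$ is closed and convex. We have $\hat\lambda\in F(x)$ for $|x|\le1/2$. The origin minimizes $\langle\hat\lambda,\cdot\rangle$ on $F(0)$, so $0\in G(0)$.

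Let $y\in F(x_n)\cap\mathbb B$. For $k\neq n$, the $k$th constraint has slack at least
$$(x_n-x_k)^2-(x_n^2+x_k^2)/16\ge x_n^2/8 .$$
Choose $c\in C$ with $\langle\lambda_n,c\rangle<0$. Then $y-tc\in F(x_n)$ for small $t>0$. Thus $G(x_n)\cap\mathbb B=\emptyset$, and no continuous selection passes through $(0,0)$.

(c) *$Y$ cannot be an arbitrary Banach space.* Let $X=\ell^2$, let $I$ be its unit sphere, and define $R:\ell^1(I)\to X$ by $Re_i=i$. In $Y=\ell^1(I)\times\mathbb R$ put
$$C=\{(z,t):t\ge\|z\|_1\},\qquad F(x)=\{(z,t):t\ge\|Rz-x\|\}.$$
Then $F=F_+$ and (H) holds. Since $R$ maps the closed unit ball onto the closed unit ball, $G(x)=R^{-1}(x)\times\{0\}$. The first component of a local Lipschitz selection would take values in a copy of $\ell^1$. It would therefore be Gâteaux differentiable at some point [7, Chapter 6]. Its derivative would be a bounded right inverse of $R$, which is impossible because $\ell^2$ does not embed in $\ell^1$.

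(d) *For arbitrary Banach spaces $X$ there is no dimension-free bound.* Let $X$ be the space of continuous functions on the unit sphere of $\mathbb R^m$, with the supremum norm. In $Y=\mathbb R^m\times\mathbb R$ put $C=\{(z,t):t\ge\|z\|\}$ and
$$F(x)=\{(z,t):\ t\ge0,\ t\ge\langle e,z\rangle-x(e)\text{ for all unit vectors }e\}.$$
At the origin we have $\ell=1$ and a weight with margin $\pi/4$. If $x$ is the support function of a compact convex set $P$, then $G(x)=P\times\{0\}$. A local $M$-Lipschitz selection thus picks a point from every compact convex set near $\{0\}$, and does so $M$-Lipschitz continuously in the Hausdorff distance. Rescaling and taking a pointwise cluster point gives such a rule on all compact convex sets. Every such rule has constant at least $c\sqrt m$ for an absolute $c>0$ [20].

In spite of Example 3.9(b), a weighted form of the theorem holds for cones without a bounded base.

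**Corollary 3.10.** *Let $E$ be a reflexive Banach space ordered by a closed convex pointed cone $C$. Let $F:X\to2^E$ have a closed bounded convex graph, and let $\hat x\in\operatorname{int}\operatorname{dom}F$. Suppose that $\hat y$ minimizes over $F(\hat x)$ a functional $\psi\in E^*$ that is positive on $C\setminus\{0\}$. Let $R$ be a bounded linear operator from $E$ into a Hilbert space $Z$, with $\|Rc\|\le\psi(c)$ on $C$. Then $G$ has a selection $s$ near $\hat x$ such that $s(\hat x)=\hat y$ and both $R\circ s$ and $\psi\circ s$ are Lipschitz.*

*Proof.* Order $Z\times\mathbb R$ by the cone $\{(z,t):t\ge\|z\|\}$, and put $\tilde F(x)=\{(Ry,\psi(y)):y\in F(x)\}$. The graph of $\tilde F$ is convex and weakly compact, so (H) holds for $\tilde F$. The point $(R\hat y,\psi(\hat y))$ has weight $(0,1)$.

Theorem 3.6 gives a Lipschitz selection $\tilde s$ through this point. Choose a preimage $s(x)\in F(x)$ of $\tilde s(x)$, with $s(\hat x)=\hat y$. A weight $(\mu,\tau)$ of $\tilde s(x)$ satisfies $\|\mu\|<\tau$. So $s(x)$ minimizes $R^*\mu+\tau\psi$ on $F(x)$, and this functional is positive on $C\setminus\{0\}$. Hence $s(x)\in G(x)$. □

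For example, take $E=\ell^p$ with $1<p<\infty$, the Pareto cone $\ell^p_+$, and $Ry=(\psi_iy_i)_i\in\ell^2$. Then each of the countably many objectives is Lipschitz along the selection.

The next result treats a whole part of the frontier at once. For $\Lambda\subset\operatorname{int}C^+$, let $G_\Lambda(x)$ be the set of points of $G(x)$ having a weight in $\Lambda$.

**Theorem 3.11.** *Assume (H). Suppose that $F_+$ is $\ell$-Lipschitz in the Hausdorff distance on a convex set $U\subset\operatorname{dom}F$, with $\ell>0$. Let $\Lambda\subset\mathbb B$ be closed and convex, let $0<\delta\le1/4$, and suppose that $\Lambda+3\delta\mathbb B\subset\operatorname{int}C^+$. Assume that $G_\Lambda(\hat x)\neq\emptyset$ for some $\hat x\in U$. Then there is $P:U\times Y\to Y$ such that $P(x,y)\in G(x)$ for all $(x,y)$, $P(x,y)=y$ whenever $y\in G_\Lambda(x)$, and*
$$\|P(x,y)-P(x',y')\|\le\frac6\delta\big(\ell^2\|x-x'\|^2+\|y-y'\|^2\big)^{1/2}.$$

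*Proof.* The function
$$\varphi(x,z)=\inf_{x'\in U}\{\ell\|x-x'\|+d(z,F_+(x'))\}$$
is convex and continuous on $X\times Y$. It is $\ell$-Lipschitz in $x$, and it equals $d(z,F_+(x))$ for $x\in U$. Let $\sigma$ be the support function of $\Lambda+2\delta\mathbb B$, and put
$$f((x,y),z)=2\varphi(x,z)+\sigma(z-y).$$
This function is convex. It is $\frac52$-Lipschitz in the parameter $(x,y)$ for the Hilbert norm $(\ell^2\|x\|^2+\|y\|^2)^{1/2}$.

Let $x\in U$, and let $y\in G_\Lambda(x)$ have weight $\lambda\in\Lambda$. Then $\varphi(x,z)\ge\langle\lambda,y-z\rangle$, so
$$f((x,y),z)\ge2\delta\|z-y\|,\qquad f((x,y),y)=0.\tag{3.9}$$
In particular, Corollary 3.5 applies with $M=6/\delta$. Call the resulting map $P$. By (3.7) and (3.9), $P(x,y)=y$ for $y\in G_\Lambda(x)$.

Now let $(x,y)\in U\times Y$ be arbitrary and put $z=P(x,y)$. By (3.7) and the sum rule, there is $\lambda\in\Lambda+3\delta\mathbb B$ such that $-\lambda/2$ is a subgradient of $d(\cdot,F_+(x))$ at $z$. Its norm is less than $1$, whereas subgradients at points outside $F_+(x)$ have norm $1$. Hence $z\in F_+(x)$, and $\lambda$ is a weight of $z$. □

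Under these hypotheses, every Lipschitz selection of $G_\Lambda$ on a subset of $U$ extends to a Lipschitz selection of $G$ on $U$. One extends it to a Lipschitz map $e$ by Kirszbraun's theorem [7] and then takes $P(x,e(x))$.

We finally return to the composed derivatives of [17].

**Theorem 3.12.** *Assume (H). Let $p_0=(\hat x,\hat y)\in\operatorname{gph}G$ with $\hat x\in\operatorname{int}\operatorname{dom}F$, and let $\ell$ be an Aubin constant of $F_+$ at $p_0$. Fix $k\ge1$ and directions $p_1,\dots,p_{k-1}$. Let $\bar v\in\operatorname{PrMin}(D^{(k)}F_+(\bar u),C)$, and let $\bar\lambda$ be a weight of $\bar v$ in $D^{(k)}F_+(\bar u)$. For every $M>\ell/\sin(\alpha(\bar\lambda)/2)$ there is an $M$-Lipschitz map $s:X\to Y$ with $s(\bar u)=\bar v$ and*
$$s(u)\in\operatorname{PrMin}(D^{(k)}F_+(u),C)\subset D^{(k)}G(u)\qquad\text{for all }u\in X.\tag{3.10}$$

*Proof.* Put $K_0=K$ and $K_{j+1}=T(K_j,p_j)$. Since $K_k\neq\emptyset$, we have $p_j\in K_j$ and $K_{j+1}=\operatorname{clcone}(K_j-p_j)$ for $j<k$. So each $K_j$ is closed, convex and unchanged by adding $\{0\}\times C$. For $j\ge1$ it projects onto $X$. Thus $D^{(k)}F_+$ satisfies (H) and has domain $X$.

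Every normal to the cone $K_{j+1}$ lies in its polar, which is $N_{K_j}(p_j)$. By induction, every normal to $K_k$ lies in $N_K(p_0)$ and so satisfies (2.2). The global form of Theorem 3.6 now gives $s$.

It remains to prove the set inclusion in (3.10). For a closed convex set $S\subset X\times Y$, let $E(S)$ be the set of its points having a normal $(\xi,-\lambda)$ with $\lambda\in\operatorname{int}C^+$. We claim that
$$E(T(S,p))\subset T(E(S),p)\qquad(p\in S).\tag{3.11}$$
Let $q\in E(T(S,p))$, with a corresponding normal $w$. As $t\downarrow0$, the sets $S_t=(S-p)/t$ increase, and their union is dense in $T(S,p)$. Let $q_t$ be the projection of $q+w$ onto $S_t$. Since $\langle w,q_t-q\rangle\le0$,
$$\|q_t-q\|^2\le d(q+w,S_t)^2-\|w\|^2\to0 .$$
The vectors $q+w-q_t\in N_S(p+tq_t)$ converge to $w$ in norm. Hence $p+tq_t\in E(S)$ for small $t$, which proves (3.11).

By Lemma 2.5, $E(K_0)\subset\operatorname{gph}G$. Repeated use of (3.11) gives $E(K_k)\subset\operatorname{gph}D^{(k)}G$. By Lemma 2.5 again, $E(K_k)$ is the graph of $u\mapsto\operatorname{PrMin}(D^{(k)}F_+(u),C)$. □

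**Example 3.13.** Let $X=\mathbb R$, $C=\mathbb R^2_+$ and
$$F(x)=\{y:y_1\ge0,\ y_2\ge x^2/(1+y_1)\}.$$
Then (H) holds and $G(0)=\{0\}$. For $x\neq0$, the set $G(x)$ is the whole curve $y_2=x^2/(1+y_1)$, $y_1\ge0$. So the graph of $G$ is not locally closed at the origin, and $G$ does not have the Aubin property there. With all $p_j=0$,
$$\operatorname{PrMin}(D^{(k)}F_+(u),C)=\{0\},\qquad D^{(k)}G(u)=\mathbb R_+\times\{0\}.$$
Thus Theorems 3.6 and 3.12 cover points at which $G$ is irregular, and the inclusion in (3.10) can be strict.

**Remark 3.14.** For $k=2$, the set inclusion in (3.10) is the counterpart of [17, Theorem 3.10] for the profile map. In the convex Hilbert setting it needs no minicompleteness, domination property or compact base. The selection in (3.10) adds stability: $D''G$ is lower Lipschitz at $(\bar u,\bar v)$, with a bound that does not deteriorate at higher orders.

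## 4 Conclusions and Perspectives

For closed convex problems between Hilbert spaces, ordered by a cone with a bounded base, every Benson proper point at an interior parameter continues to a Lipschitz branch of proper points. With at least two objectives, the optimal threshold for the Lipschitz constant is $\ell/\sin(\alpha/2)$. In the worst case, a whole branch therefore costs no more than a single nearby point of the frontier. Theorem 3.4 uses only maximal monotonicity, so it may also be useful for equilibrium problems that are monotone jointly in the parameter and the unknown.

We have not decided whether the threshold itself is attained. Example 3.9(c) uses infinitely many parameters, and we leave open the case of finitely many parameters with a general Banach objective space. It would also be useful to know when the selection can be chosen with second-order composed derivatives in all directions.
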